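\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Understanding Subspace Learning with Reptile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reptile is a meta-learning method that repeatedly trains a network on one task and moves the initialization toward the result. Saunshi et al.\ (2020) proved that on a two-layer linear network it learns a one-dimensional subspace shared by the tasks. They left open whether it reaches a new-task sample complexity of $O(k)$ when the subspace has dimension $k$. We prove that it does, from polynomially many tasks and for every interpolation step, once the initialization scale exceeds a threshold that depends neither on the ambient dimension nor on the number of tasks. Unlike for $k=1$, a condition on the scale is needed: from a small initialization, Reptile can miss a direction forever. We also identify the implicit bias: after $t$ tasks, the Gram matrix of the first layer is an explicit multiple of $(t\Sigma)^{1/2}$ up to an error $O(\log t)$, where $\Sigma$ is the task covariance. Finally, for centered tasks with only $m$ noiseless examples each, $k\le m<d$, we show in a scaling limit that the subspace is recovered exactly if and only if $m\ge 2k+1-k(k+1)/d$. Our approach adapts the effective-initialization analysis of sharpness-aware minimization.
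\end{abstract}

\section{Introduction}

Explaining why a learned initialization makes new tasks easy is a basic question in the theory of meta-learning. Methods such as MAML \citep{finn} and Reptile \citep{nichol} are told nothing about the structure that the tasks share. Reptile, which is also federated averaging \citep{mcmahan} with one client per round and a server step size, does not even differentiate a meta-objective. Whatever structure it finds must come from its \textit{implicit} bias.

\citet{saunshi} studied this question for regression tasks in $\R^d$ whose solutions lie in an unknown subspace. For the two tasks $\pm\theta_*$, they showed that gradient descent on a linear model needs $\Omega(d)$ examples of a new task from every initialization, whereas a two-layer linear network initialized by Reptile needs $O(1)$. Their proof solves the training dynamics in closed form, which is possible because everything happens along a single line. In their conclusion they pose \textit{$k$-subspace learning} as an open problem: show that Reptile has sample complexity $O(k)$ for tasks in a $k$-dimensional subspace. The obstacle they point to is that Reptile keeps a single output vector for all tasks.

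We approach this problem through an idea from a different setting. \citet{af} explain the implicit bias of sharpness-aware minimization (SAM, \citealp{foret}) by following a quantity that gradient flow conserves and that the inner step of SAM slowly changes. The change is substantial when every example takes \textit{its own} inner step. We show that a matrix version of this mechanism drives Reptile, with tasks in place of examples. Our contributions are as follows:
\begin{itemize}
\item We show that the one-dimensional picture is misleading. For $k\ge2$ and any fixed interpolation step, Reptile with a small initialization can leave the sample complexity at $\Omega(d)$, however many tasks it sees (Theorem~\ref{thm:fail}).
\item We solve the $k$-subspace learning problem for the algorithm and architecture of \citet{saunshi}. The guarantee holds above an explicit initialization scale and allows any task mean and anisotropic task covariances (Theorem~\ref{thm:main}).
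\item We determine the representation that Reptile selects, together with its exact growth rate (Theorem~\ref{thm:bias}).
\item We go beyond population losses and find, in a scaling limit, the exact number of examples per training task at which Reptile recovers the subspace (Theorem~\ref{thm:few}).
\end{itemize}

\section{Background on Reptile}

\noindent\textbf{Related work.}
The closest results after \citet{saunshi} concern other algorithms. \citet{collinsmaml} prove that MAML and its head-only variant ANIL recover a $k$-dimensional subspace. Their network has width exactly $k$ and must start partly aligned with the subspace, and first-order MAML also needs nearly centered tasks. \citet{collinsfed} treat federated averaging at width $k$, with small local steps and many clients per round. At width $k$ the architecture itself enforces the dimension reduction, whereas at width $d$ the algorithm has to produce it. \citet{yuksel} allow a large width and finite samples, and they discuss how earlier population-loss analyses extend to large widths. Their main theorem is for first-order ANIL, with a train--validation split, infinitely many tasks per update, and centered isotropic tasks. None of these works covers Reptile, which trains both layers to convergence on one task at a time. Recently, \citet{ma} characterized the averaging of fully trained heads in an explicitly regularized model with unconstrained features, which does not address new-task error.

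Estimators designed for a shared subspace are well studied \citep{argyriou,tripuraneni,boursier,cai}, and we do not aim to match their dependence on the number of tasks.

\myparagraph{Tasks.}
A task is a vector $\theta\in\R^d$, with examples $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(\theta^\top x,\sigma^2)$. The tasks $\theta_1,\theta_2,\dots$ are i.i.d.\ with mean $\mu$ and covariance $\Sigma$. We assume throughout:
\begin{description}
\item[(A1)] (Shared subspace). \textit{There is a subspace $U$ of dimension $k<d$ such that $\theta\in U$ and $\|\theta\|\le R$ almost surely.}
\item[(A2)] (Diversity). \textit{There is $\lambda>0$ such that $u^\top\Sigma u\ge\lambda\|u\|^2$ for all $u\in U$.}
\end{description}
Every nonzero bounded centered distribution satisfies \textbf{(A2)} on the span of its support.

\myparagraph{The algorithm.}
The network is $x\mapsto w^\top Ax$ with $A\in\R^{d\times d}$ and $w\in\R^d$. We write $\beta=A^\top w$ for its predictor and $M=A^\top A$ for the Gram matrix of its first layer. The inner loop is the gradient flow of $\frac12(\beta-\theta)^\top H(\beta-\theta)$:
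\begin{equation}\label{eq:flow}
\dot A=wr^\top,\qquad \dot w=Ar,\qquad r=H(\theta-\beta).
\end{equation}
As in \citet{saunshi}, we use the population loss $H=I$, except in Sec.~\ref{sec:few}. Let $(\bar A,\bar w)=(A_t+\Delta A,\,w_t+\Delta w)$ be the limit of this flow on task $\theta_{t+1}$, started from $(A_t,w_t)$. For a scale $\kappa>0$ and an interpolation step $\tau\in(0,1)$, the iterates are
\begin{equation}\label{eq:reptile}
\textbf{Reptile:}\qquad (A_0,w_0)=(\kappa I,0),\qquad (A_{t+1},w_{t+1})=(A_t,w_t)+\tau(\Delta A,\Delta w).
\end{equation}
We set $\gamma=\tau(1-\tau)$. Given $n$ examples $(X,y)$ of a new task, the output layer is fitted by minimizing $\frac1n\|XA^\top w-y\|^2+\rho\|w\|^2$, again as in \citet{saunshi}. The resulting predictor and its excess risk are
\begin{equation}\label{eq:ridge}
\hat\beta=MX^\top(XMX^\top+n\rho I)^{-1}y,\qquad \Risk_n(M,\rho)=\E_{\theta,X,y}\|\hat\beta-\theta\|^2 .
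\end{equation}
For $H=I$, the matrix $M_t$ preserves $U$ and equals $\kappa^2I$ on $U^\perp$ (App.~\ref{app:prelim}). Learning the subspace therefore means making $\lambda_U(M_t)=\min_{u\in U,\|u\|=1}u^\top M_tu$ much larger than $\kappa^2$.

\myparagraph{Effective initialization: from SAM to Reptile.}
On a diagonal network $\beta=w_+^2-w_-^2$, gradient flow conserves $w_+\odot w_-$, and this vector determines its implicit bias. \citet{af} show that SAM behaves like gradient flow with a smaller effective value of this vector. To leading order, the decay rate is an average of squared residual terms if the inner step is taken per example, but only the square of their average if it is shared. Related effects of SAM on the balance between layers are studied by \citet{li}.

For our network the conserved quantity is the \textit{imbalance} $Q=AA^\top-ww^\top$ \citep{arora,du}, whose scalar version also appears in the proof of \citet{saunshi}. Since $Q$ is quadratic and takes the same value at both ends of the inner loop, interpolation gives the exact identity
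\begin{equation}\label{eq:Q}
Q_{t+1}=Q_t+\gamma\big(\Delta w\,\Delta w^\top-\Delta A\,\Delta A^\top\big).
\end{equation}
We treat $Q_t$ as the effective initialization of Reptile. Eq.~(\ref{eq:Q}) lets us follow it without solving the inner loop.

\section{Challenging the One-Dimensional Picture}

For $k=1$, the increment in Eq.~(\ref{eq:Q}) is never negative, and the theorem of \citet{saunshi} allows every $\kappa>0$. Since small initializations usually favor low-rank solutions, one might expect a small $\kappa$ to work best for every $k$. The following result shows otherwise.

\begin{theorem}\label{thm:fail}
Assume \textbf{(A1)}, \textbf{(A2)}, and that $\theta_1,\theta_2$ are almost surely linearly independent. Fix $\tau,\delta\in(0,1)$. There is $\kappa_0>0$, not depending on $d$, such that for every $\kappa\le\kappa_0$, with probability at least $1-\delta$,
\[
\lambda_U(M_t)\le R\qquad\text{for all }t\ge2 .
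\]
On this event, $\Risk_n(M_t,\rho)\ge\lambda/8$ for all $t\ge2$, $\rho>0$ and $n\le c(d-k)$, where $c>0$ depends only on $\kappa,R,\sigma,\lambda$.
\end{theorem}

\noindent\textbf{A negative imbalance is permanent.}
The proof is in App.~\ref{app:fail}. For small $\kappa$, the first task creates a single active neuron. The second task rotates this neuron instead of creating another one, and the term $-\Delta A\Delta A^\top$ gives $Q_2$ a negative eigenvalue. A convexity argument shows that no later task can remove it. Thus a positive result has to keep $Q_t$ positive definite.

\section{Understanding How Reptile Learns a Subspace}

In this section, we first show that a large enough initialization avoids this trap and gives sample complexity $O(k)$. We then describe the representation that is learned.

\subsection{Provable Benefit of Reptile for $k$-Dimensional Subspaces}

\noindent\textbf{The role of per-task inner loops.}
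We begin with an informal calculation. When $Q_t$ is large, the inner loop mostly moves $w$, so that $\Delta w\approx A_t^{-\top}(\theta-\beta_t)$. Then Eq.~(\ref{eq:Q}) gives
\[
\E[Q_{t+1}-Q_t\mid A_t,w_t]\approx\gamma\,A_t^{-\top}\big(\Sigma+(\mu-\beta_t)(\mu-\beta_t)^\top\big)A_t^{-1}.
\]
An inner loop on the loss averaged over tasks would give only the second term, which vanishes once $\beta_t$ reaches $\mu$. Separate inner loops add $\Sigma$, which never vanishes and acts on every direction of $U$. This is the gap between an average of squares and a squared average that \citet{af} found for SAM. Here it \textit{enlarges} the effective initialization, and it does so only on $U$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)} and \textbf{(A2)}. There is an absolute constant $C$ such that the following holds for all $\tau,\delta\in(0,1)$ and $\kappa^4\ge CR^4\lambda^{-1}\log(2k/\delta)$. With probability at least $1-\delta$,
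\begin{equation}\label{eq:growth}
\lambda_U(M_t)^2\ge\frac{\kappa^4}{2}+\gamma\lambda t\qquad\text{for all }t\ge0 ,
\end{equation}
and for all $T\ge1$ and $n\ge2k+6$, the choice $\rho=\kappa(\gamma\lambda T)^{1/4}$ gives
\begin{equation}\label{eq:risk}
\Risk_n(M_T,\rho)\le\frac{4\sigma^2k}{n}+Ck\Big(1+\frac dn\Big)^2(R^2+\sigma^2)\frac{\kappa^2}{\sqrt{\gamma\lambda T}} .
\end{equation}
\end{theorem}
The proof is given in App.~\ref{app:main}. We comment on the statement:
\begin{itemize}
\item After polynomially many training tasks, $n=O(k+\sigma^2k/\epsilon)$ examples of a new task give excess risk $\epsilon$. This answers the question of \citet{saunshi} and matches, up to a constant, least squares on the known subspace.
\item The initialization contains no information about $U$, and neither $\kappa$ nor $\tau$ has to depend on $d$ or $T$. The step $\tau=T^{-1/3}$ used for $k=1$ by \citet{saunshi} is also allowed.
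\item The main difficulty is that each task raises $Q_t$ in only one direction and may lower it in others. We control all directions at all times by showing that $\tr\exp(-\eta(Q_t^2-\gamma\lambda tI))$, restricted to $U$ and suitably stopped, is a supermartingale for $\eta$ of order $\lambda/R^4$.
\end{itemize}

\subsection{The Implicit Bias of Reptile}

The imbalance controls the eigenvalues of $M_t$ but says nothing about its eigenvectors inside $U$, which the inner loop rotates. We show in App.~\ref{app:bias} that on average this rotation can only improve the alignment with $\Sigma$. This leads to an exact asymptotic description.

\begin{theorem}\label{thm:bias}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, its conclusions hold and, as $t\to\infty$,
\[
A_t^\top A_t=\sqrt{c_\tau t}\;\Sigma^{1/2}+O(\log t),\qquad c_\tau=\frac{4\tau(1-\tau)}{2-\tau}.
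\]
The implied constant may depend on the problem and on the realized sequence of tasks.
\end{theorem}

The normalized limit $\Sigma^{1/2}/\tr\Sigma^{1/2}$ minimizes $\tr(\Sigma M^{-1})$ over positive definite matrices on $U$ with unit trace. This is the convex multi-task feature learning problem of \citet{argyriou} for the centered tasks, so Reptile solves that problem without any regularizer. Since $c_\tau<4\gamma$, the growth rate in Eq.~(\ref{eq:growth}) is tight up to a constant. The singular values of $A_t$ on $U$ grow exactly like $t^{1/4}$. For comparison, the guarantee of \citet{saunshi} for $k=1$ is $\tilde\Omega(T^{1/6})$ and requires a vanishing step.

\section{Understanding Reptile with Few Examples per Task}\label{sec:few}

So far, population losses have kept $M_t$ constant on $U^\perp$. We now give each training task only $m<d$ noiseless examples. This means $H=\frac1mX^\top X$ in Eq.~(\ref{eq:flow}), with a fresh standard Gaussian matrix $X\in\R^{m\times d}$ in every round. The inner loop then uses irrelevant directions to fit the data, and there is no validation set to penalize this. Hence $M_t$ grows on both $U$ and $U^\perp$, and we need to know which part dominates.

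\begin{theorem}\label{thm:few}
Assume \textbf{(A1)}, \textbf{(A2)}, $\mu=0$ and $k\le m<d$. Let $\kappa\to\infty$ and $\tau\kappa^4\to0$. Then $\kappa^{-2}M_{\lfloor\st\kappa^4/\tau\rfloor}$ converges in probability, uniformly for $\st$ in bounded intervals, to a deterministic matrix $\sM(\st)$. Let $P_\perp$ be the orthogonal projector onto $U^\perp$, and let
\[
m_*=2k+1-\frac{k(k+1)}{d}.
\]
\begin{enumerate}
\item[(i)] If $m\ge m_*$, then $\sM(\st)/\tr\sM(\st)\to\Sigma^{1/2}/\tr\Sigma^{1/2}$ as $\st\to\infty$.
\item[(ii)] If $m<m_*$, then $\liminf_{\st\to\infty}\tr(P_\perp\sM(\st))/\tr\sM(\st)>0$.
\end{enumerate}
\end{theorem}
We prove this in App.~\ref{app:few} and note the following:
\begin{itemize}
\item For $d>k(k+1)$, the condition is exactly $m\ge2k+1$, whatever the dimension and the spectrum of $\Sigma$. With that many examples per task, Reptile selects the same normalized representation as with infinitely many.
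\item In case (i), the new-task sample complexity is again $O(k)$. For $n\ge2k+6$ and $\epsilon>0$, taking first $\st$ and then $\kappa$ large gives $\inf_\rho\Risk_n\le2\sigma^2k/n+\epsilon$ with probability arbitrarily close to one.
\item The eigenvalues of $\sM$ follow the gradient flow of a \textit{diagonal} network on a convex multi-task objective. The threshold marks where the normalized minimizer of this objective becomes supported on $U$, in the spirit of phase transitions for the nuclear norm \citep{recht}. It is a property of Reptile, not an information-theoretic limit.
\end{itemize}

\section{Conclusions}

We showed that Reptile learns a $k$-dimensional subspace with a full-width linear network, which settles the open problem of \citet{saunshi}. The cause is a drift of the effective initialization produced by separate inner loops, as in SAM. Following this drift also revealed a failure at small initialization, the square-root form of the learned representation, and a sharp threshold on the number of examples per task. Our few-shot result is asymptotic and assumes noiseless training labels. Finite-time rates in that setting, the case of small $\kappa$ with $\tau\to0$, and non-linear networks remain open.

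\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Organization of the appendix}
\begin{itemize}
\item Sec.~\ref{app:prelim}: identities and reductions used in all proofs.
\item Sec.~\ref{app:fail}: failure at small initialization (Theorem~\ref{thm:fail}).
\item Sec.~\ref{app:main}: growth of the imbalance and the new-task risk (Theorem~\ref{thm:main}).
\item Sec.~\ref{app:bias}: the implicit bias (Theorem~\ref{thm:bias}).
\item Sec.~\ref{app:few}: few examples per task (Theorem~\ref{thm:few}).
\end{itemize}

\section{Basic Properties of the Dynamics}\label{app:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\E_t$ for the expectation given the first $t$ rounds. The variable $s$ is the time of the inner loop. In estimates for one round, $A,w,\beta,M,Q$ without an argument are the values at its start, and $\xi=\theta-\beta$.

\myparagraph{Identities.}
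Let $K(s)=M(s)+\|w(s)\|^2I$. At every point of the flow~(\ref{eq:flow}), differentiation gives
\begin{equation}\label{eq:ids}
\dot Q=0,\qquad \dot\beta=Kr,\qquad \dot M=\beta r^\top+r\beta^\top,\qquad \tfrac{d}{ds}\|w\|^2=2\beta^\top r .
\end{equation}
Every homogeneous quadratic map $B$ satisfies $B((1-\tau)z+\tau\bar z)=(1-\tau)B(z)+\tau B(\bar z)-\gamma B(\bar z-z)$. This gives Eq.~(\ref{eq:Q}) and
\begin{equation}\label{eq:interp}
\beta_{t+1}=(1-\tau)\beta_t+\tau\bar\beta-\gamma\Delta A^\top\Delta w,\qquad
M_{t+1}=M_t+\tau(\bar M-M_t)-\gamma\Delta A^\top\Delta A .
\end{equation}

\myparagraph{Reductions.}
Replacing $(A,w,\theta)$ by $(A/\sqrt R,w/\sqrt R,\theta/R)$ only rescales the inner time. It replaces $(\kappa^2,\lambda,\sigma,\rho)$ by $(\kappa^2/R,\lambda/R^2,\sigma/R,\rho/R)$, and our statements are consistent with this scaling. We therefore take $R=1$, so that $\lambda\le1$.

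If $H=I$, the set of parameters with $A=A_U\oplus\kappa I$ on $U\oplus U^\perp$ and $w\in U$ is preserved by the flow, because $r\in U$ there. It is also preserved by interpolation. In App.~\ref{app:fail}--\ref{app:bias} we thus study the dynamics on $U=\R^k$, and we return to $\R^d$ only to compute risks. Since $A$ is square and $AA^\top\succeq Q$, the bound $Q\succeq qI$ implies $K(s)\succeq M(s)\succeq qI$ for all $s$.

\begin{lemma}\label{lem:length}
Let $H=I$, and suppose that $K(s)\succeq cI$ with $c>0$ on an interval starting at $s_0$. On that interval, $\|r(s)\|\le e^{-c(s-s_0)}\|r(s_0)\|$, and the path of $(A,w)$ has length at most $\|r(s_0)\|/\sqrt c$.
\end{lemma}
\begin{proof}
We have $\dot r=-Kr$, so $-\frac{d}{ds}\|r\|=r^\top Kr/\|r\|$. This is at least $c\|r\|$ and at least $\sqrt c\,(r^\top Kr)^{1/2}$. Finally, $r^\top Kr=\|\dot A\|_F^2+\|\dot w\|^2$.
\end{proof}

\myparagraph{Gaussian facts.}
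Let $Z\in\R^{p\times l}$ be standard Gaussian with $p\ge l$. Each of the events $\sigma_{\min}(Z)<\sqrt p-\sqrt l-x$ and $\|Z\|>\sqrt p+\sqrt l+x$ has probability at most $e^{-x^2/2}$ \citep{ds}. Moreover \citep{rosen},
\begin{equation}\label{eq:wishart}
\E\tr(Z^\top Z)^{-1}=\frac{l}{p-l-1},\qquad
\E\tr(Z^\top Z)^{-2}=\frac{l(p-1)}{(p-l)(p-l-1)(p-l-3)},
\end{equation}
for $p\ge l+2$ and $p\ge l+4$ respectively. The first expectation is infinite for $p\in\{l,l+1\}$.

\section{Failure at Small Initialization}\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\textit{Step 1: $Q_2$ has a negative eigenvalue.} Fix linearly independent $\theta_1,\theta_2$, and let $u,u'$ be the unit vectors in their directions. The first flow has the form $A=\kappa I+(a-\kappa)uu^\top$, $w=bu$, with $a^2-b^2=\kappa^2$ and $a>0$. By Lemma~\ref{lem:length} it converges, and $ab=\|\theta_1\|$ at its limit. Hence, as $\kappa\to0$,
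\[
(A_1,w_1)\to(b_0uu^\top,b_0u),\qquad b_0=\tau\|\theta_1\|^{1/2}.
\]
Started from this limit point, the second flow is $(buv^\top,bu)$, where $v(0)=u$, $b(0)=b_0$, $\|v\|=1$ and
\[
\dot v=\theta_2-(v^\top\theta_2)v,\qquad \dot b=b\,(v^\top\theta_2-b^2).
\]
Since $u\ne-u'$, we get $v\to u'$ and then $b\to\bar b=\|\theta_2\|^{1/2}$.

The end point of the true second flow tends to the same point as $\kappa\to0$. To see this, fix a small $\epsilon$ and a time $s_0$ at which the limiting flow is within $\epsilon$ of its end point and has $\|r\|\le\epsilon$. For small $\kappa$, the true flow satisfies both bounds at $s_0$ with $2\epsilon$. As long as $\|w\|\ge\bar b/2$, Lemma~\ref{lem:length} bounds its further length by $4\epsilon/\bar b$. So $\|w\|\ge\bar b/2$ persists, and the flow converges with $r\to0$ to a point within $O(\epsilon)$ of the limiting end point. Since $Q_1\to0$, Eq.~(\ref{eq:Q}) gives
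\[
u^\top Q_2u\to\gamma\big((\bar b-b_0)^2-\|\bar bu'-b_0u\|^2\big)=-2\gamma b_0\bar b\,(1-u^\top u')<0 .
\]
This holds for almost every $(\theta_1,\theta_2)$. Hence, with probability tending to one as $\kappa\to0$, both flows fit their tasks and $Q_2$ has a negative eigenvalue. This probability involves only the dynamics on $U$.

\textit{Step 2: the negative eigenvalue persists.} Let $p_t=\max\{0,-\lambda_{\min}(Q_t)\}$. Suppose that $p_t>0$, and now let $u$ be a corresponding unit eigenvector with $u^\top w_t\ge0$. By conservation of $Q$ and continuity,
\begin{equation}\label{eq:sheet}
u^\top w(s)=\big(p_t+\|A(s)^\top u\|^2\big)^{1/2}\qquad\text{for all }s .
\end{equation}
Thus $K(s)\succeq p_tI$, and the flow converges with $\bar\beta=\theta$. The set $\{(A,w):u^\top w\ge(p_t+\|A^\top u\|^2)^{1/2}\}$ is convex and contains both ends of the flow, so it contains $(A_{t+1},w_{t+1})$. Therefore $p_{t+1}\ge p_t$.

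In every round, $\|\theta\|^2-\|\bar w\|^4=\bar w^\top Q_t\bar w\ge-p_t\|\bar w\|^2$, which implies $\|\bar w\|^2\le p_t+1$. As $w_0=0$ and $p_t$ is nondecreasing, induction gives $\|w_t\|^2\le p_t+1$. For $t\ge2$, Eq.~(\ref{eq:sheet}) at $s=0$ now yields $\|A_t^\top u\|\le1$. Hence $\lambda_U(M_t)\le1$.

\textit{Step 3: the risk.} Let $v\in U$ be a unit eigenvector of $M_t$ with eigenvalue at most one. Split $X=[X_U\ X_\perp]$ along $U\oplus U^\perp$. For $n\le(d-k)/64$, the event $X_\perp X_\perp^\top\succeq\frac{d-k}{16}I$ has probability at least $1/2$ and is independent of $(\theta,X_U,y)$. Since $XM_tX^\top\succeq\kappa^2X_\perp X_\perp^\top$, on this event Eq.~(\ref{eq:ridge}) gives
\[
|v^\top\hat\beta|\le\frac{16\,\|Xv\|\,\|y\|}{\kappa^2(d-k)} .
\]
We have $\E\|Xv\|^2\|y\|^2\le3n^2(1+\sigma^2)$. So for $n\le c(d-k)$ with a small enough $c$, the right side has $L^2$ norm at most $\sqrt\lambda/2$. The variable $v^\top\theta$ has $L^2$ norm at least $\sqrt\lambda$. The risk is therefore at least $\frac12\cdot\frac\lambda4$.
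\end{proof}

\section{Subspace Learning}\label{app:main}

\subsection{Growth of the Imbalance}

\noindent\textbf{Auxiliary lemmas.}
We first show that a large imbalance makes the positive term of Eq.~(\ref{eq:Q}) dominant.

\begin{lemma}\label{lem:round}
Suppose that $q=\lambda_{\min}(Q_t)\ge10$ and $\|\beta_t\|\le2$. Then the inner loop converges with $\bar\beta=\theta$, and:
\begin{enumerate}
\item[(a)] $\|r(s)\|\le3e^{-qs}$, $\|\beta(s)\|\le4$ and $\|w(s)\|\le4q^{-1/2}$;
\item[(b)] $\|\Delta A\|_F\le12q^{-3/2}$, $\|\Delta w\|\le3q^{-1/2}$, $\|Q_{t+1}-Q_t\|_F\le11\gamma/q$ and $\|\beta_{t+1}\|\le2$;
\item[(c)] $\E_t[\Delta w\Delta w^\top]\succeq(\lambda-76q^{-2})Q_t^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convergence and (a) follow from Lemma~\ref{lem:length}, from $\beta(s)=\theta-r(s)$, and from $\sigma_{\min}(A(s))\ge\sqrt q$. Integrating $\dot A=wr^\top$ bounds $\Delta A$. The inequalities $\|w_t\|\le2q^{-1/2}$ and $\|\bar w\|\le q^{-1/2}$ bound $\Delta w$. Then Eq.~(\ref{eq:Q}) bounds the increment of $Q$, and Eq.~(\ref{eq:interp}) gives $\|\beta_{t+1}\|\le2(1-\tau)+\tau+36\tau q^{-2}\le2$.

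For (c) we may assume $\lambda>76q^{-2}$. We have $A^\top\Delta w=\xi-\Delta A^\top\bar w$, where $\|\xi\|\le3$, $\|\Delta A^\top\bar w\|\le12q^{-2}$ and $\E_t[\xi\xi^\top]\succeq\Sigma$. Hence $\E_t[\Delta w\Delta w^\top]\succeq(\lambda-72q^{-2})(AA^\top)^{-1}$. It remains to use $AA^\top=Q+ww^\top\preceq(1+4q^{-2})Q$ and $\lambda\le1$.
\end{proof}

Next we turn this drift into the decrease of a potential. Trace exponentials are a standard tool for matrix martingales \citep{tropp}. We apply one to $Q^2$ so that its derivative cancels the factor $Q^{-1}$ in (c).

\begin{lemma}\label{lem:potential}
Let $\eta=\lambda/(484e^6)$ and $\Phi_t=\tr\exp(-\eta Q_t^2)$. Under the assumptions of Lemma~\ref{lem:round}, if $q^2\ge6+1/\eta$, then $\E_t\Phi_{t+1}\le e^{-\eta\gamma\lambda}\Phi_t$.
\end{lemma}
\begin{proof}
Let $f(x)=e^{-\eta x^2}$ and $D=Q_{t+1}-Q_t$. For $h\in[0,1]$, the eigenvalues $x_i$ of $Q+hD$ are at least $x_0=q-11\gamma/q$, and $x_0^2\ge q^2-6\ge1/\eta$. Both $xf(x)$ and $x^2f(x)$ decrease on $[x_0,\infty)$. On that half-line,
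\[
f''(x)\le4\eta^2x^2f(x)\le4e^6\eta^2q^2f(q).
\]
By the Daleckii--Krein formula \citep[Ch.~V]{bhatia}, in an eigenbasis of $Q+hD$,
\[
\frac{d^2}{dh^2}\tr f(Q+hD)=\sum_{i,j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}D_{ij}^2\le\|D\|_F^2\sup_{x\ge x_0}f''(x),
\]
where the quotient means $f''(x_i)$ if $x_i=x_j$. Taylor's formula and Lemma~\ref{lem:round}(b) give
\[
\Phi_{t+1}\le\Phi_t-2\eta\tr\big(Qf(Q)D\big)+242e^6\eta^2\gamma^2f(q).
\]
Since $0\preceq Qf(Q)\preceq qf(q)I$ and $f(q)\le\Phi_t$, Eq.~(\ref{eq:Q}) and Lemma~\ref{lem:round} give
\[
\E_t\tr\big(Qf(Q)D\big)\ge\gamma(\lambda-76q^{-2})\Phi_t-144\gamma q^{-2}f(q)\ge\gamma(\lambda-220q^{-2})\Phi_t .
\]
Finally, $440q^{-2}\le440\eta\le\lambda/2$ and $242e^6\eta=\lambda/2$. Hence $\E_t\Phi_{t+1}\le(1-\eta\gamma\lambda)\Phi_t$.
\end{proof}

\begin{proof}[Proof of Eq.~(\ref{eq:growth})]
Let $q_t=\lambda_{\min}(Q_t)$ and
\[
N=\inf\big\{t:\ q_t<(\kappa^4/2+\gamma\lambda t)^{1/2}\big\}.
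\]
For a large enough $C$, we have $\kappa^4/2\ge6+1/\eta\ge100$. By induction from $\beta_0=0$, both lemmas apply at every $t<N$. So $e^{\eta\gamma\lambda(t\wedge N)}\Phi_{t\wedge N}$ is a nonnegative supermartingale that starts at $ke^{-\eta\kappa^4}$. If $N<\infty$, then $q_N>0$ by Lemma~\ref{lem:round}(b), and the supermartingale at time $N$ is at least $e^{\eta\gamma\lambda N-\eta q_N^2}\ge e^{-\eta\kappa^4/2}$. Ville's maximal inequality gives $\mathbb P(N<\infty)\le ke^{-\eta\kappa^4/2}\le\delta$. We conclude with $\lambda_U(M_t)\ge q_t$.
\end{proof}

\subsection{Risk on a New Task}\label{app:risk}

\begin{proof}[Proof of Eq.~(\ref{eq:risk})]
Write $M_T=M_U\oplus\kappa^2I$ and $\epsilon=\kappa(\gamma\lambda T)^{-1/4}$. Then $\kappa^2/\rho=\epsilon$, and $\rho\|M_U^{-1}\|\le\epsilon$ by Eq.~(\ref{eq:growth}). Write $\hat\beta=(u,v)$ along $U\oplus U^\perp$ and $y=X_U\theta+\zeta$, where $\zeta$ is the label noise. Set $S=X_U^\top X_U$ and $B=S+n\rho M_U^{-1}$.

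The vector $\hat\beta$ minimizes $\|X\beta-y\|^2+n\rho\,\beta^\top M_T^{-1}\beta$. Comparison with $\beta=0$ gives $\|y-X\hat\beta\|\le\|y\|$, and the optimality conditions read
\[
v=\frac\epsilon nX_\perp^\top(y-X\hat\beta),\qquad
u-\theta=B^{-1}\big(X_U^\top\zeta-n\rho M_U^{-1}\theta-X_U^\top X_\perp v\big).
\]
Since $B^{-1}SB^{-1}\preceq B^{-1}\preceq S^{-1}$, we obtain
\[
\|\hat\beta-\theta\|\le\|B^{-1}X_U^\top\zeta\|+\epsilon\Big(n\|S^{-1}\|+\frac{\|X_\perp\|\|y\|}{n}+\frac{\|S^{-1}\|^{1/2}\|X_\perp\|^2\|y\|}{n}\Big).
\]
By Eq.~(\ref{eq:wishart}) and $n\ge2k+6$, the first term has second moment at most $\sigma^2\E\tr S^{-1}\le2\sigma^2k/n$, and $\E\|S^{-1}\|^2\le8k/n^2$. Also $\E\|y\|^4\le3n^2(1+\sigma^2)^2$ and $\E\|X_\perp\|^4\le C(n+d)^2$, and $X_\perp$ is independent of $(S,y)$. By the Cauchy--Schwarz inequality, the bracket has second moment at most $Ck(1+d/n)^2(1+\sigma^2)$. The claim follows from $(a+b)^2\le2a^2+2b^2$.
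\end{proof}

\section{Analysis of the Implicit Bias}\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We keep the stopping time $N$ of App.~\ref{app:main} and write $\bar t=t+1$. The one-step estimates below hold on $\{t<N\}$, with deterministic constants that depend on $k,\kappa,\tau,\lambda$. Summing the increments in Lemma~\ref{lem:round}(b) gives $\|Q_t\|=O(\bar t^{1/2})$. Hence $\|M_t\|=O(\bar t^{1/2})$ and $\|M_t^{-1}\|\le1/q_t=O(\bar t^{-1/2})$. Also $q_{t+1}\ge q_t/2$.

\textit{Step 1: the increment of $M^2$.} By Eq.~(\ref{eq:ids}) and Lemma~\ref{lem:round}(a), $\|K(s)-M\|\le24/q+16/q$. Variation of constants in $\dot r=-Mr-(K(s)-M)r$ gives $\|r(s)-e^{-sM}\xi\|\le120q^{-1}se^{-qs}$. Integrating $\dot M=\theta r^\top+r\theta^\top-2rr^\top$ and using Eq.~(\ref{eq:interp}), we get
\[
M_{t+1}-M_t=\tau\big(\theta\xi^\top M^{-1}+M^{-1}\xi\theta^\top-2J\big)+O(\bar t^{-3/2}),\qquad
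J=\int_0^\infty e^{-sM}\xi\xi^\top e^{-sM}ds .
\]
This increment is $O(\bar t^{-1/2})$, and $MJ+JM=\xi\xi^\top$. Define the linear map $\mathcal T_t(B)=M_tBM_t^{-1}+M_t^{-1}B^\top M_t$. Then $\mathcal T_t=O(1)$, $\mathcal T_{t+1}-\mathcal T_t=O(1/\bar t)$, and
\[
M_{t+1}^2-M_t^2=\tau\big(\mathcal T_t(\theta\xi^\top)+\beta\xi^\top+\xi\beta^\top\big)+O(1/\bar t).
\]
Let $z_t=\beta_t-\mu$ and $L_t=\mathcal T_t(\mu z_t^\top)+\mu z_t^\top+z_t\mu^\top$. Since $\E_t[\theta\xi^\top]=\Sigma-\mu z_t^\top$ and $\E_t\xi=-z_t$,
\begin{equation}\label{eq:M2}
\E_t[M_{t+1}^2-M_t^2]=\tau\mathcal T_t(\Sigma)-\tau(L_t+2z_tz_t^\top)+O(1/\bar t).
\end{equation}

\textit{Step 2: removing the fluctuations of $\beta_t$.} We subtract a bounded corrector, as in the Poisson equation method of stochastic approximation \citep{bmp}. By Eq.~(\ref{eq:interp}), $z_{t+1}=(1-\tau)z_t+\tau(\theta-\mu)+O(1/\bar t)$. Hence $P_t=L_t+\frac{2}{2-\tau}z_tz_t^\top$ is $O(1)$ and satisfies
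\[
\E_t[P_{t+1}-P_t]=-\tau(L_t+2z_tz_t^\top)+\frac{2\tau^2}{2-\tau}\Sigma+O(1/\bar t).
\]
Let $Y_t=M_t^2-P_t-c_\tau t\Sigma$. As $c_\tau+\frac{2\tau^2}{2-\tau}=2\tau$, Eq.~(\ref{eq:M2}) becomes
\[
\E_t[Y_{t+1}-Y_t]=\tau D_t+O(1/\bar t),\qquad D_t=\mathcal T_t(\Sigma)-2\Sigma=O(1).
\]
Moreover, $Y_{t+1}-Y_t=O(1)$ and $Y_t=O(\bar t)$.

\textit{Step 3: the rotation has a favorable sign.} In an eigenbasis of $M_t$ with eigenvalues $x_i$,
\[
(D_t)_{ij}=\frac{(x_i-x_j)^2}{x_ix_j}\,\Sigma_{ij}.
\]
So $\langle M_t^2,D_t\rangle=0$ and $\langle\Sigma,D_t\rangle\ge0$, which gives $\langle Y_t,D_t\rangle\le-\langle P_t,D_t\rangle=O(1)$. Expanding the square, we see that $V_t=\|Y_t\|_F^2\,\mathbf 1\{t<N\}$ satisfies $\E_tV_{t+1}\le V_t+C'$ for a constant $C'$.

Thus $V_t+C'(2^j-t)$ is a nonnegative supermartingale for $t\le2^j$, and Ville's inequality gives $\mathbb P(\max_{t\le2^j}V_t\ge j^22^j)=O(j^{-2})$. By the Borel--Cantelli lemma, $M_t^2=c_\tau t\Sigma+O(\sqrt t\log t)$ almost surely on $\{N=\infty\}$. Both $M_t^2$ and $c_\tau t\Sigma$ dominate $\gamma\lambda tI$, and the matrix square root is $O(t^{-1/2})$-Lipschitz on such matrices. This proves the claim on $U$. On $U^\perp$, the error is the constant $\kappa^2I$.
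\end{proof}

\section{Reptile with Few Examples per Task}\label{app:few}

All parameters are now $d$-dimensional, and $H=\frac1mX^\top X$. We approximate one round, pass to the scaling limit, and then study its long-time behavior. Together, these steps prove Theorem~\ref{thm:few}.

\subsection{One Round}

For $M\succ0$, let $\tilde H=M^{1/2}HM^{1/2}$ and
\[
\Gamma_M(s)=e^{-sHM}H=M^{-1/2}e^{-s\tilde H}\tilde HM^{-1/2}\succeq0,\qquad
G_M=\int_0^\infty\Gamma_M(s)\,ds=X^\top(XMX^\top)^{-1}X .
\]
Since $G_M\preceq M^{-1}$, we have $\int_0^\infty\|\Gamma_M\|\le\tr M^{-1}$ \textit{uniformly in $X$}. A solution of $\dot r=-HK(s)r$ with $r(0)=H\xi$ satisfies
\[
r(s)=\Gamma_M(s)\xi-\int_0^s\Gamma_M(s-s')\,(K(s')-M)\,r(s')\,ds'.
\]
Therefore, for every $s_1$,
\begin{equation}\label{eq:duhamel}
\int_0^{s_1}\|r-\Gamma_M\xi\|\le\tr(M^{-1})\,\sup_{s\le s_1}\|K(s)-M\|\int_0^{s_1}\|r\| .
\end{equation}
Let $\nu(s)=\int_0^s\Gamma_M(s')\theta\,ds'$ and
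\[
\Psi(M)=\int_0^\infty\big(M\nu\dot\nu^\top+\dot\nu\nu^\top M\big)ds .
\]
From $\Gamma_{cM}(s)=\Gamma_M(cs)$ we get $\Psi(cM)=\Psi(M)/c$. Eq.~(\ref{eq:duhamel}) with a constant $K=M'$ shows that $M\mapsto\dot\nu\in L^1$ is Lipschitz on
\[
\mathcal K_L=\{M:\ L^{-1}I\preceq M\preceq LI\}.
\]
So $\Psi$ is bounded and Lipschitz on $\mathcal K_L$, uniformly in $(X,\theta)$.

\begin{lemma}\label{lem:few}
Suppose that $\kappa^{-2}M_t\in\mathcal K_L$ and $\kappa\|w_t\|\le\epsilon\le1$. For $\kappa$ large enough in terms of $d$ and $L$, the inner loop converges and, with constants that depend only on $d$ and $L$,
\[
\Delta w=A_tG_{M_t}\xi+O(\kappa^{-5}),\qquad
M_{t+1}-M_t=\tau\kappa^{-2}\big(\Psi(\kappa^{-2}M_t)+O(\epsilon+\kappa^{-4})\big).
\]
\end{lemma}
\begin{proof}
We have $\|\beta_t\|=O(\epsilon)$. As long as $\|K(s)-M\|\le1$, Eq.~(\ref{eq:duhamel}) gives $\int\|r\|=O(\kappa^{-2})$. Then Eq.~(\ref{eq:ids}) gives first $\beta(s)=O(1)$, and next $M(s)-M=O(\kappa^{-2})$ and $\|w(s)\|^2=O(\kappa^{-2})$. By continuity, $\|K(s)-M\|=O(\kappa^{-2})$ for all $s$. It follows that $A(s)-A=O(\kappa^{-3})$, that the flow has finite length, and that $\int_0^\infty\|r-\Gamma_M\xi\|=O(\kappa^{-6})$. Integrating $\dot w=A(s)r$ gives the first claim.

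Since $\xi=\theta+O(\epsilon)$, we also have $\int_0^\infty\|r-\dot\nu\|=O(\kappa^{-2}(\epsilon+\kappa^{-4}))$ and $\beta(s)=M\nu(s)+O(\epsilon+\kappa^{-4})$. We integrate $\dot M$ and use Eq.~(\ref{eq:interp}) with $\Delta A^\top\Delta A=O(\kappa^{-6})$ to get the second claim.
\end{proof}

\subsection{The Scaling Limit}

\noindent\textbf{The limiting equation.}
Let $\bar\Psi=\E_{X,\theta}\Psi$, and let $\sM$ solve $\dot\sM=\bar\Psi(\sM)$ with $\sM(0)=I$. Since $\Psi$ is quadratic in $\theta$, the map $\bar\Psi$ depends on the task distribution only through $\E\theta\theta^\top=\Sigma$. By rotation invariance of $X$, we have $\bar\Psi(OMO^\top)=O\bar\Psi(M)O^\top$ for every orthogonal $O$ that commutes with $\Sigma$. By uniqueness of the solution, $\sM$ commutes with all such $O$. In an eigenbasis of $\Sigma$, therefore, $\sM=\diag(g)$, and the $d-k$ entries of $g$ on $U^\perp$ are equal.

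Define $F(g)=\E\,\theta^\top G_{\diag(g)}\theta$ for positive vectors $g$. This function is convex, by convexity of the matrix inverse, and homogeneous of degree $-1$. Its derivatives are $\partial_iF=-\E(G\theta)_i^2$. Since $\Psi_{ii}=2g_i\int\nu_i\dot\nu_i=g_i(G\theta)_i^2$, the limiting equation is
\begin{equation}\label{eq:ode}
\dot g_i=-g_i\,\partial_iF(g).
\end{equation}
Each $g_i$ is nondecreasing, and $\sum_i\dot g_i=F(g)\le1$ by Euler's identity and $G\preceq\sM^{-1}\preceq I$. So the solution is global, and $I\preceq\sM(\st)\preceq(1+\st)I$.

\myparagraph{Convergence of the iterates.}
Fix $\st_{\max}$ and $\epsilon\in(0,1)$. Let $L=\st_{\max}+2$, $h=\tau\kappa^{-4}$, $T=\lfloor\st_{\max}/h\rfloor$ and $\hat M_t=\kappa^{-2}M_t$. Now let $N$ be the first $t$ with $\hat M_t\notin\mathcal K_L$ or $\kappa\|w_t\|>\epsilon$. The constants below do not depend on $\epsilon$, $\kappa$ or $\tau$.

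The matrix $\|M\|G_M$ dominates the projector onto the row space of $X$, whose mean is $\frac mdI$. For $t<N$, we also have $\|\beta_t\|^2\ge\kappa^2\|w_t\|^2/L$. So Lemma~\ref{lem:few} and $\mu=0$ give
\[
\E_t[w_t^\top\Delta w]=-\beta_t^\top\E_t[G_{M_t}]\beta_t+O(\kappa^{-5}\|w_t\|)\le-\frac{\|w_t\|^2}{dL^2}+O(\kappa^{-5}\|w_t\|)\le O(\kappa^{-10}).
\]
Together with $\|\Delta w\|^2=O(\kappa^{-2})$, this yields
\[
\E\,\kappa^2\|w_{N\wedge T}\|^2\le T\cdot O(\tau\kappa^{-8}+\tau^2)=O(\kappa^{-4}+\tau\kappa^4)\to0 .
\]
Hence $\kappa\|w_{N\wedge T}\|\le\epsilon$ with probability tending to one.

For $t\le N\wedge T$, Lemma~\ref{lem:few} writes $\hat M_t$ as $I+h\sum_{j<t}\bar\Psi(\hat M_j)+O(\epsilon+\kappa^{-4})$ plus a martingale with increments $O(h)$. By Doob's inequality, the maximum of this martingale has second moment $O(Th^2)\to0$. Gr\"onwall's inequality then gives
\[
\max_{t\le N\wedge T}\|\hat M_t-\sM(th)\|\le O(\epsilon)+o_{\mathbb P}(1).
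\]
Since $I\preceq\sM\preceq(L-1)I$, for small $\epsilon$ this keeps $\hat M_{N\wedge T}$ inside $\mathcal K_L$. So with probability tending to one, $N>T$, and in particular all inner loops up to round $T$ converge. As $\epsilon$ is arbitrary, the convergence claimed in Theorem~\ref{thm:few} follows.

\subsection{The Threshold}

\noindent\textbf{The normalized flow minimizes $F$.}
Let $p=g/\|g\|_1$, and let $F_*$ be the infimum of $F$ over the open simplex. By Eq.~(\ref{eq:ode}) and homogeneity,
\[
\frac{d}{d\st}\log p_i=\|g\|_1^{-2}\big(\langle p,\nabla F(p)\rangle-\partial_iF(p)\big).
\]
The derivative of $F(p)$ is then a negative multiple of a variance, so $F(p)$ is nonincreasing. From $\frac{d}{d\st}\|g\|_1^2=2F(p)$ we get $\|g\|_1^2=O(1+\st)$, and so $\int_0^\infty\|g\|_1^{-2}d\st=\infty$. For any $p'$ in the open simplex, convexity gives
\[
\frac{d}{d\st}\mathrm{KL}(p'\,\|\,p)=\|g\|_1^{-2}\langle\nabla F(p),p'-p\rangle\le\|g\|_1^{-2}\big(F(p')-F(p)\big).
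\]
Since the divergence stays nonnegative, $\lim_{\st}F(p)\le F(p')$. Hence $F(p(\st))\to F_*$.

\myparagraph{A formula for $F$.}
From now on, $\Sigma$ denotes its restriction to $U$. We write $F(a,b)$ for the value of $F$ at $M=a\oplus bI$, where $a$ is a diagonal $k\times k$ matrix and $b$ is a scalar. We have
\[
\theta^\top G_M\theta=\min\{\beta^\top M^{-1}\beta:\ \beta\in\theta+\ker X\}.
\]
The kernel of $X$ is a uniformly distributed subspace of dimension $d-m$. It has the same law as the range of a standard Gaussian matrix with blocks $Z_1\in\R^{k\times(d-m)}$ and $Z_2\in\R^{(d-k)\times(d-m)}$. As $m\ge k$, the matrix $Z_2^\top Z_2$ is almost surely invertible. The Woodbury identity gives
\[
\min_z\Big\{(\theta+Z_1z)^\top a^{-1}(\theta+Z_1z)+\frac{\|Z_2z\|^2}{b}\Big\}=\theta^\top(a+bW)^{-1}\theta,\qquad W=Z_1(Z_2^\top Z_2)^{-1}Z_1^\top .
\]
Therefore
\begin{equation}\label{eq:F}
F(a,b)=\E\tr\big(\Sigma(a+bW)^{-1}\big).
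\end{equation}
If $m\ge k+2$, Eq.~(\ref{eq:wishart}) gives $\E W=\omega I$ with $\omega=\frac{d-m}{m-k-1}$. If $m\in\{k,k+1\}$, then $\E\tr W=\infty$, and we set $\omega=\infty$. In all cases with $k\le m<d$, rearranging shows that
\[
k\omega\le d-k\quad\Longleftrightarrow\quad m\ge m_* .
\]

We extend Eq.~(\ref{eq:F}) to $a\succeq0$ and $b\ge0$ by giving singular matrices the value $+\infty$. By Fatou's lemma, every limit point $(a,b)$ of $p(\st)$ satisfies $F(a,b)\le F_*$. It also satisfies $\tr a+(d-k)b=1$. Let $F_0=(\tr\Sigma^{1/2})^2$ and $a_*=\Sigma^{1/2}/\tr\Sigma^{1/2}$. For $B\succ0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\tr(\Sigma B^{-1})\tr B\ge F_0,\qquad\text{with equality only if }B\text{ is a multiple of }a_* .
\end{equation}
By homogeneity, for every $b'>0$,
\begin{equation}\label{eq:test}
F_*\le\big(1+(d-k)b'\big)F(a_*,b').
\end{equation}
Since $F(a_*,b')\le F(a_*,0)=F_0$, this shows that $F_*\le F_0$.

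\myparagraph{Case (i): $k\omega\le d-k$.}
For any limit point $(a,b)$, Jensen's inequality and Eq.~(\ref{eq:cs}) give
\[
F_0\ge F(a,b)\ge\tr\big(\Sigma(a+b\omega I)^{-1}\big)\ge\frac{F_0}{\tr a+k\omega b}\ge F_0 .
\]
So all of these are equalities. The map $B\mapsto\tr(\Sigma B^{-1})$ is strictly convex on positive definite matrices, and $W$ is not almost surely constant. Equality in Jensen's inequality thus forces $b=0$, and then Eq.~(\ref{eq:cs}) forces $a=a_*$. This proves (i).

\myparagraph{Case (ii): $k\omega>d-k$.}
By convexity and monotone convergence,
\[
\lim_{b'\downarrow0}\frac{F_0-F(a_*,b')}{b'}=\E\tr\big(a_*^{-1}\Sigma a_*^{-1}W\big)=F_0\,k\omega>F_0\,(d-k).
\]
Eq.~(\ref{eq:test}) with a small $b'$ now gives $F_*<F_0$. A limit point with $b=0$ would have $F(a,0)\ge F_0$ by Eq.~(\ref{eq:cs}), which is impossible. By compactness of the simplex, $\liminf_{\st}b(\st)>0$. This proves (ii) and completes the proof of Theorem~\ref{thm:few}.\qed

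\myparagraph{The new-task risk in case (i).}
The argument of App.~\ref{app:risk} with $v=0$ gives $\limsup_{\rho\to0}\Risk_n(a_*\oplus0,\rho)\le2\sigma^2k/n$ for $n\ge2k+6$. For fixed $\rho>0$, Eq.~(\ref{eq:ridge}) gives $\|\hat\beta\|\le\|M\|\|X\|\|y\|/(n\rho)$, so $\Risk_n(\cdot,\rho)$ is continuous on positive semidefinite matrices by dominated convergence. Finally, $\Risk_n(cM,c\rho)=\Risk_n(M,\rho)$ for all $c>0$. Combined with (i), these facts give the risk bound stated after Theorem~\ref{thm:few}.

\end{document}
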